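\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\M}{\mathbb{M}^d}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\textbf{\Large Strong asymptotics for the entropy numbers of zonal positive definite kernels on compact two-point homogeneous spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\parbox{13cm}{\small {\bf Abstract:} We determine, up to a factor $1+o(1)$, the entropy numbers in the uniform norm of the Reproducing Kernel Hilbert Space (RKHS) of a zonal kernel with rapidly decaying coefficients on a compact two-point homogeneous space $\M$. They are asymptotic to $\kappa_d$ times an explicit expression in the coefficients, where $\kappa_d$ depends on the dimension alone. For geometric coefficients this gives a three-term expansion of the logarithm of the covering numbers, with a power saving in the remainder. The main step is to prove that, on every closed Riemannian manifold, the volume ratio between the $L^2$ ball and the uniform ball of band-limited functions converges to $\kappa_d$. We also show that $\kappa_d\geq\sqrt{\pi e/2}$ and that $\kappa_d^2=d\ln d+O(d\ln\ln d)$ as $d\to\infty$. The results apply to spherical Gaussian kernels of every width.}
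\end{center}

\section{Introduction}\label{intro}

The subject of this paper is the exact asymptotic size, in the uniform norm, of the unit ball of the RKHS of a zonal kernel on a compact two-point homogeneous space $\M$ of dimension $d\geq1$. We sharpen the main results of Gonzalez and Jord\~ao \cite{GJ}, which extend their work on the sphere \cite{GJ0}. For geometric coefficients they proved that the logarithm of the covering numbers has order $[\ln(1/\epsilon)]^{d+1}$, with different upper and lower constants, and they asked whether an asymptotic limit exists. We obtain the limit and the next two terms of the expansion.

The entropy of classes of analytic functions is a classical topic \cite{KT}. Finski \cite{Finski} recently found its leading term for bounded holomorphic functions on strictly hyperconvex domains in Stein manifolds, through a reduction to volumes of balls of polynomials. Allard and B\"olcskei \cite{AB} treated sequence-space ellipsoids with geometric semi-axes, with remainder $O(\ln(1/\epsilon))$. For periodic analytic functions in the uniform norm they confined the coefficient of $\ln(1/\epsilon)\ln\ln(1/\epsilon)$ to an interval. Order estimates for entropy numbers of multiplier operators on $\M$ are due to Kushpel and Tozoni \cite{KuTo}, see also \cite{Ku}, and covering numbers of RKHSs on compact Lie groups are estimated in \cite{ARG}.

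The methods of these works lose at least a constant factor in the radius $\epsilon$. A constant factor does not affect the first two terms of our expansion, which are within reach of known techniques, but it changes the third. To our knowledge the third term, and with it the strong asymptotics of the entropy numbers, is new in every dimension.

We now describe the framework, for which we refer to \cite{BD,GJ}. The space $\M$ is a sphere, a real, complex or quaternionic projective space, or the Cayley plane, and its geodesics have length $2\pi$. Put $\alpha=(d-2)/2$, and $\beta=\alpha,-1/2,0,1,3$ in these five cases. (For the real projective space this choice avoids the vanishing odd terms in \cite{GJ}.) Functions are real valued and $L^2(\M)$ is taken with the invariant probability measure. Let $\mathcal H_k^d$, $k=0,1,\ldots$, be the eigenspaces of the Laplace--Beltrami operator, let $\tau_k=\dim\mathcal H_k^d$, and let $\V_m=\bigoplus_{k\le m}\mathcal H_k^d$. Then
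\begin{equation}\label{Nm}
N_m:=\dim\V_m=c\,\frac{\Gamma(m+\alpha+2)\Gamma(m+\alpha+\beta+2)}{\Gamma(m+1)\Gamma(m+\beta+1)},\qquad
c:=\frac{\Gamma(\beta+1)}{\Gamma(\alpha+2)\Gamma(\alpha+\beta+2)}.
\end{equation}
A continuous zonal positive definite kernel has the Schoenberg expansion
\begin{equation}\label{kernel}
K(x,y)=\sum_{k=0}^\infty a_k\frac{P_k^{(\alpha,\beta)}(\cos d(x,y))}{P_k^{(\alpha,\beta)}(1)}
=\sum_{k=0}^\infty\eta_k^2\sum_{j=1}^{\tau_k}S_{k,j}(x)S_{k,j}(y),\qquad \eta_k:=\sqrt{a_k/\tau_k},
\end{equation}
where $a_k\geq0$, $\sum a_k<\infty$, and $\{S_{k,j}\}_j$ is an orthonormal basis of $\mathcal H^d_k$.

Let $B_K$ be the unit ball of the RKHS $\mathcal H_K$ and let $I_K:\mathcal H_K\to C(\M)$ be the embedding. For $A\subset C(\M)$, let $\Cov(\epsilon,A)$ be the least number of closed balls of $C(\M)$ of radius $\epsilon$ that cover $A$. The covering numbers and the entropy numbers of $I_K$ are
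$$
\Cov(\epsilon,I_K):=\Cov(\epsilon,B_K),\qquad e_n(I_K):=\inf\{\epsilon>0:\Cov(\epsilon,I_K)\le2^{n-1}\}.
$$
We write $f\approx g$ when $f/g\to1$. In terms of entropy numbers, our main result is
$$
e_n(I_K)\approx\kappa_d\,\sup_{m\geq0}\Big(2^{-n}\prod_{k=0}^m\eta_k^{\tau_k}\Big)^{1/N_m},\qquad n\to\infty,
$$
for every kernel with rapidly decaying coefficients, as defined in Section \ref{sec-kernels}. The constant $\kappa_d$ is the same for all these kernels and for all spaces of dimension $d$.

Section \ref{basic} collects the tools from convex geometry and spectral theory. In Section \ref{sec-volume} we construct $\kappa_d$ as a limit of volume ratios, and in Subsection \ref{sec-constant} we estimate it. Section \ref{sec-kernels} contains the main theorem, Theorem \ref{main}, and its consequences for entropy numbers and for geometric coefficients. Subsection \ref{sec-gauss} treats the Gaussian examples and ends with some open questions.

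\section{Background and auxiliary results}\label{basic}

The letter $C$ denotes positive constants that may depend on the manifolds, the kernel and fixed exponents, but not on $\epsilon$, $m$ or $\lambda$.

Let $E$ be a finite-dimensional space of continuous functions on a compact manifold with a probability measure. We denote by $B_2(E)$ and $B_\infty(E)$ its unit balls for $\|\cdot\|_2$ and $\|\cdot\|_\infty$, so that $B_\infty(E)\subset B_2(E)$. Volumes in $E$ refer to the $L^2$ inner product, and we put
$$
v(E):=\ln\vol B_\infty(E),\qquad
\kappa(E):=\left(\frac{\vol B_2(E)}{\vol B_\infty(E)}\right)^{1/\dim E}\geq1,
$$
with $v(\{0\})=0$. We write $X_E$ for a standard Gaussian vector of $E$ divided by $\sqrt{\dim E}$.

The ball $B_K$ is the ellipsoid with semi-axis $\eta_k$ on $\mathcal H_k^d$ (\cite[Lemma 2.1]{GJ}). Let $\mathcal R_n$ be the set of functions in $B_K$ orthogonal to $\V_n$. Since $\sum_jS_{k,j}(x)^2=\tau_k$, the Cauchy--Schwarz inequality gives
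\begin{equation}\label{tail}
\|f\|_\infty^2\le\sum_{k>n}a_k,\qquad f\in\mathcal R_n.
\end{equation}

We use three classical facts.
\begin{enumerate}
\item[v1.] (Brunn--Minkowski, \cite{Pisier}) A compact convex set $Y\subset\R^N$ satisfies $\vol Y\le\vol\frac12(Y-Y)$. Among parallel sections of a symmetric convex body, the central one has the largest volume.
\item[v2.] (Rogers--Zong, \cite{RZ}) If $A,D\subset\R^N$ are convex bodies and $N\geq3$, then $A$ is covered by at most $(N\ln N+N\ln\ln N+5N)\vol(A-D)/\vol D$ translates of $D$.
\item[v3.] (\v Sid\'ak, \cite{Sidak}) If $Y_1,\ldots,Y_r$ are centered, jointly Gaussian, and have variances at most one, then for $u_i>0$,
$$\PP(|Y_i|\le u_i\text{ for all }i)\geq\prod_i\PP(|Y_i|\le u_i)\geq\prod_i(1-e^{-u_i^2/2}).$$
\end{enumerate}

The first lemma controls high frequencies. It combines v3 with Talagrand's proof of the dual Sudakov inequality (\cite[Section 3.3]{LT}).

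\begin{lem}\label{sudakov}
For $m\geq1$ and $R\geq4$, we have $\ln\Cov(R,B_2(\V_m))\le CN_m/R$.
\end{lem}

\begin{proof}
Along a unit speed geodesic, $f\in\V_m$ is a trigonometric polynomial of degree at most $m$, because $\cos d(\cdot,y)$ is one of degree at most one. Bernstein's inequality gives $\|\nabla f\|_\infty\le m\|f\|_\infty$. Hence $\|f\|_\infty\le2\max_Z|f|$, where $Z$ is a $1/(2m)$-net with at most $CN_m$ points.

Let $X=X_{\V_m}$, $D=B_\infty(\V_m)$ and $u=\sqrt R/2\geq1$. Every $X(x)$ is standard normal, so v3 gives $\PP(X\in2uD)\geq e^{-CN_m/u^2}$. Suppose that $f_1,\ldots,f_r\in B_2(\V_m)$ have mutual uniform distances greater than $R=4u^2$. The sets $f_i/u+2uD$ are then disjoint. By the symmetry of $D$ and the form of the Gaussian density,
$$\PP(X\in f_i/u+2uD)\geq e^{-N_m/(2u^2)}\,\PP(X\in2uD).$$
Thus $\ln r\le CN_m/R$, and a maximal such family is an $R$-net.
\end{proof}

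In Section \ref{sec-volume} we need more general manifolds. Let $M$ be a smooth closed Riemannian manifold of dimension $d$ and volume one, not necessarily connected. Let $H\geq0$ be its Laplacian, let $\{\phi_j\}$ be an orthonormal basis with $H\phi_j=\mu_j^2\phi_j$ and $\mu_j\geq0$, and put $E_\lambda(M)=\operatorname{span}\{\phi_j:\mu_j\le\lambda\}$. The local Weyl law \cite{Hormander} states that
\begin{equation}\label{weyl}
\sum_{\mu_j\le\lambda}\phi_j(x)^2=\Theta_d\lambda^d+O(\lambda^{d-1}),\qquad\lambda\geq1,
\end{equation}
uniformly in $x$, where $(2\pi)^d\Theta_d$ is the volume of the unit ball of $\R^d$. In particular,
\begin{equation}\label{nik}
\dim E_\lambda(M)=\Theta_d\lambda^d+O(\lambda^{d-1}),\qquad \|f\|_\infty\le C\lambda^{d/2}\|f\|_2\quad\text{for }f\in E_\lambda(M).
\end{equation}
Elliptic regularity and the Sobolev embedding give
\begin{equation}\label{sob}
\|\nabla^kf\|_\infty\le C_k\|(1+H)^{(k+d)/2}f\|_2,\qquad f\in C^\infty(M),\quad k=0,1,\ldots.
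\end{equation}

\begin{lem}\label{sections}
If $\lambda\geq2$ and $G$ is a subspace of $E_\lambda(M)$ of codimension $r$, then
$$|v(E_\lambda(M))-v(G)|\le Cr\ln\lambda.$$
\end{lem}

\begin{proof}
Let $E\subset E_\lambda(M)$ be a subspace and let $F$ be a hyperplane of $E$. By (\ref{nik}) we have $tB_2(E)\subset B_\infty(E)\subset B_2(E)$ with $t=C^{-1}\lambda^{-d/2}$. An inscribed double cone and v1 give
$$\frac{2t}{\dim E}\vol B_\infty(F)\le\vol B_\infty(E)\le2\vol B_\infty(F).$$
Apply this $r$ times.
\end{proof}

\section{Asymptotics of the volume of bounded polynomials}\label{sec-volume}

In this section we prove that $\kappa(E_\lambda(M))$ converges to a limit that does not depend on $M$. Its boundedness on the circle goes back to Kashin \cite{Kashin}. As in the bracketing proof of Weyl's law, we cut two manifolds into almost isometric pieces. Moving the pieces of a function from one manifold to the other does not increase its uniform norm. We show that, on a subspace of small codimension, it also preserves the band limit up to a negligible error.

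Let $M$ and $M'$ be fixed closed manifolds of dimension $d$ and volume one. Objects on $M'$ carry a prime. Let $\lambda$ be large, let $\lambda^{-1/3}\le\rho\le1$, and put $\delta=1/(\rho\lambda)$. For a cube $Q\subset\R^d$, let $Q^s$ be the set of its points at distance more than $s$ from $\partial Q$.

A \emph{common dissection at scale $\rho$} consists of finitely many open cubes $Q_i\subset\R^d$ and smooth embeddings $F_i:Q_i\to M$ and $F_i':Q_i\to M'$, with pairwise disjoint images in each manifold, that satisfy the following conditions with constants independent of $\lambda$ and $i$.
\begin{enumerate}
\item[d1.] The matrices $g_i$, $g_i'$ of the pulled-back metrics satisfy
$|\partial^\bq(g_i-I)|+|\partial^\bq(g'_i-I)|\le C_\bq\,\delta\rho^{-|\bq|}$ for every multi-index $\bq$.
\item[d2.] $\sum_i|Q_i^s|\geq1-C(s/\rho)\ln\lambda$ for every $s\geq1/\lambda$.
\end{enumerate}
Given such a dissection and a function $f$ on $M$, define $Tf$ on $M'$ by $Tf\circ F_i'=f\circ F_i$, and $Tf=0$ outside $\bigcup F_i'(Q_i)$. Then $\|Tf\|_\infty\le\|f\|_\infty$.

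For $1/\lambda\le s\le\rho$, mollifying the indicators of the cubes $Q_i^{3s/2}$ at scale $s/4$ produces a function $\psi_s\in C^\infty(M)$ with values in $[0,1]$. It is supported in $\bigcup F_i(Q_i^s)$, equals one on $\bigcup F_i(Q_i^{2s})$, and satisfies $|\partial^\bq(\psi_s\circ F_i)|\le C_\bq s^{-|\bq|}$. Since $\delta\le s/\rho$, conditions d1 and d2 give
\begin{equation}\label{seam}
|\{x\in M:\psi_s(x)\neq1\}|\le C(s/\rho)\ln\lambda.
\end{equation}

\begin{lem}\label{quasi}
If $\mu_j\le\lambda$ and $1/\lambda\le s\le\rho$, then
$$\|(H'-\mu_j^2)^kT(\psi_s\phi_j)\|_\infty\le C_k\lambda^d(\lambda/s)^k,\qquad k=0,1,\ldots.$$
\end{lem}

\begin{proof}
We work on one cube $Q_i$, and regard $h=\lambda^{-2}H$ and $h'=\lambda^{-2}H'$ as differential operators on it. Put $h_0=-\lambda^{-2}\sum_l\partial_l^2$. Let $\mathcal D(t)$ be the class of operators $\sum_\bp b_\bp(x)(\lambda^{-1}\partial)^\bp$ with $|\partial^\bq b_\bp|\le C_\bq\,t\,s^{-|\bq|}$ for all $\bq$, where the order and the constants do not depend on $\lambda$, $s$ or $i$. Since $s\lambda\geq1$, the Leibniz rule gives
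$$\mathcal D(t)\mathcal D(t')\subset\mathcal D(tt'),\qquad [h_0,\mathcal D(t)]\subset\mathcal D(t/(s\lambda)).$$
By d1 and $s\le\rho$, both $h-h_0$ and $h'-h_0$ belong to $\mathcal D(\delta)\subset\mathcal D(1/(s\lambda))$. Let $D_0$ be multiplication by $\psi_s\circ F_i$, and define
$$D_{k+1}=h'D_k-D_kh=[h_0,D_k]+(h'-h_0)D_k-D_k(h-h_0).$$
By induction, $D_k\in\mathcal D((s\lambda)^{-k})$.

The function $u=\phi_j\circ F_i$ satisfies $hu=\lambda^{-2}\mu_j^2u$, whence $(H'-\mu_j^2)^kD_0u=\lambda^{2k}D_ku$. By d1, the derivatives of order $l\geq0$ of the Christoffel symbols are $O(\lambda^{l+1})$. Therefore (\ref{sob}) gives $|(\lambda^{-1}\partial)^\bp u|\le C_\bp\lambda^d$, and the estimate follows.
\end{proof}

In the next proof we split the spectrum dyadically according to the distance from its edge, and use a different cutoff for each part. Decompositions of this kind are used to count eigenvalues of time-frequency localization operators, see \cite{Israel}.

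\begin{prop}\label{compare}
Suppose that, for all large $\lambda$, the manifolds $M$ and $M'$ have a common dissection at scale $\rho=\rho(\lambda)$. Then, for every $0<\sigma<1/3$,
$$|v(E_\lambda(M))-v(E_\lambda(M'))|\le C\rho^{-1}\lambda^{d-1+\sigma}(\ln\lambda)^3.$$
\end{prop}

\begin{proof}
Put $r_0=\rho^{-1}\lambda^{d-1+\sigma}$. Let $w$ run over the numbers $2^l\lambda^\sigma/\rho\le\lambda$, $l=0,1,\ldots$. There are $O(\ln\lambda)$ of them. For each $w$ put
$$s=\lambda^\sigma/w\in[1/\lambda,\rho],\qquad \psi^w=\psi_s,\qquad
E^w=\operatorname{span}\{\phi_j:\lambda^2-2w\lambda<\mu_j^2\le\lambda^2-w\lambda\}.$$
The spaces $E^w$ are mutually orthogonal, and their sum contains every $\phi_j$ with $\mu_j\le\lambda-\lambda^\sigma/\rho$. By (\ref{nik}), this sum has codimension at most $Cr_0$ in $E_\lambda(M)$. Let $\Pi_w$ and $\Pi_w'$ be the spectral projections of $H$ and $H'$ for the interval $J_w=[\lambda^2-3w\lambda,\lambda^2]$.

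\emph{Step 1: the cutoff keeps the spectrum in $J_w$.} Let $\phi_j\in E^w$ and $u=T(\psi^w\phi_j)$. If $\nu^2\notin J_w$, then $|\nu^2-\mu_j^2|\geq w\lambda\geq1$, and so $1+\nu^2\le3\lambda^2|\nu^2-\mu_j^2|$. For $k\geq d$, inequality (\ref{sob}), the spectral theorem and Lemma \ref{quasi} give
\begin{align*}
\|(1-\Pi'_w)u\|_\infty&\le C\|(1+H')^d(1-\Pi_w')u\|_2\le C\lambda^{2d}(w\lambda)^{d-k}\|(H'-\mu_j^2)^ku\|_2\\
&\le C_k\lambda^{5d}(sw)^{-k}=C_k\lambda^{5d-k\sigma}.
\end{align*}
The same argument applies with $M'=M$ and $F_i'=F_i$. Fixing $k$ large and summing over the $O(\lambda^d)$ indices $j$, we obtain
\begin{equation}\label{local}
\|(1-\Pi_w')T(\psi^wf)\|_\infty+\|(1-\Pi_w)(\psi^wf)\|_\infty\le C\lambda^{-d-4}\|f\|_2,\qquad f\in E^w.
\end{equation}

\emph{Step 2: on most of $E^w$ the cutoff changes almost nothing.} Define $R_w:E^w\to L^2(M)$ by $R_wf=(1-\psi^w)f$. Since $\Pi_wf=f$, inequality (\ref{local}) gives
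\begin{equation}\label{local2}
\|(1-\Pi_w)R_wf\|_\infty\le C\lambda^{-d-4}\|f\|_2.
\end{equation}
Suppose that $R_w$ has exactly $r$ singular values greater than $\lambda^{-d-3}$. Then there are orthonormal functions $u_l=R_wf_l$, $l=1,\ldots,r$, with $\|f_l\|_2\le\lambda^{d+3}$. They vanish outside $S=\{\psi^w\neq1\}$, and $\|\Pi_wu_l\|_2^2\geq1/2$ by (\ref{local2}). Note that $\mu_j^2\in J_w$ implies $\lambda-3w\le\mu_j\le\lambda$. Using the Hilbert--Schmidt norm, (\ref{weyl}) and (\ref{seam}), we get
$$
\frac r2\le\|\Pi_w\mathbf 1_S\|_{HS}^2=\int_S\sum_{\mu_j^2\in J_w}\phi_j(x)^2\,dx\le Cw\lambda^{d-1}\,\frac s\rho\,\ln\lambda=Cr_0\ln\lambda.
$$
Hence $E^w$ has a subspace $G^w$ of codimension at most $Cr_0\ln\lambda$ on which $\|R_wf\|_2\le\lambda^{-d-3}\|f\|_2$. Applying (\ref{nik}) to $\Pi_wR_wf$ and using (\ref{local2}) again, we find
\begin{equation}\label{small}
\|(1-\psi^w)f\|_\infty\le C\lambda^{-3}\|f\|_2,\qquad f\in G^w.
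\end{equation}

\emph{Step 3: comparison of volumes.} The space $G=\bigoplus_wG^w$ has codimension at most $Cr_0(\ln\lambda)^2$ in $E_\lambda(M)$. For $f=\sum_wf_w\in G$ define
$$Uf=\sum_w\Pi_w'T(\psi^wf_w)\in E_\lambda(M').$$
For large $\lambda$, (\ref{local}) and (\ref{small}) give $\|Uf-Tf\|_\infty\le\lambda^{-2}\|f\|_2$. By (\ref{small}) we also have $|f|\le\lambda^{-2}\|f\|_2$ outside $\bigcup F_i(Q_i)$. Together with d1 and $\delta\geq1/\lambda$, this gives $\|Tf\|_2\geq(1-C\delta)\|f\|_2$. Consequently,
$$\|Uf\|_\infty\le(1+\lambda^{-2})\|f\|_\infty,\qquad\|Uf\|_2\geq(1-C\delta)\|f\|_2,\qquad f\in G.$$
So $U$ is injective, its Jacobian is at least $(1-C\delta)^{\dim G}$, and it maps $B_\infty(G)$ into $(1+\lambda^{-2})B_\infty(UG)$. It follows that $v(UG)\geq v(G)-C\delta\lambda^d\geq v(G)-Cr_0$.

By (\ref{nik}), the codimension of $UG$ in $E_\lambda(M')$ is also at most $Cr_0(\ln\lambda)^2$. Lemma \ref{sections}, used on both manifolds, yields
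$$v(E_\lambda(M'))\geq v(E_\lambda(M))-Cr_0(\ln\lambda)^3.$$
The hypothesis is symmetric in $M$ and $M'$, so we may exchange them.
\end{proof}

We write $\T=\R^d/\mathbb Z^d$ for the flat torus.

\begin{thm}\label{volume}
For every $d\geq1$ there is a constant $\kappa_d\in[1,\infty)$ such that, for every closed Riemannian manifold $M$ of dimension $d$ and volume one, and every $0<\gamma<2/3$,
$$\kappa(E_\lambda(M))=\kappa_d+O(\lambda^{-\gamma}),\qquad\lambda\to\infty.$$
For $M=\T$ this holds for every $0<\gamma<1$.
\end{thm}

\begin{proof}
\emph{The torus.} Fix $0<\gamma<1$ and put
$$\Psi(\lambda)=\frac{v(E_\lambda(\T))}{\Theta_d\lambda^d}+\frac d2\ln\lambda.$$
For $n\in\{2,3\}$, let $M'$ be the disjoint union of $n^d$ copies of $\R^d/n^{-1}\mathbb Z^d$. The $n^d$ cubes of side $1/n$ form a common dissection of $\T$ and $M'$ at scale $\rho=1$. The dilation from $\T$ to a small torus preserves uniform norms and multiplies $L^2$ norms by $n^{-d/2}$. Therefore
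$$v(E_{n\lambda}(M'))=n^d\Big(v(E_\lambda(\T))-\frac d2\dim E_\lambda(\T)\ln n\Big).$$
Proposition \ref{compare} and (\ref{nik}) now give
\begin{equation}\label{scaling}
\Psi(n\lambda)=\Psi(\lambda)+O(\lambda^{-\gamma}),\qquad n=2,3.
\end{equation}
Hence $\Psi_*(\lambda)=\lim_{j\to\infty}\Psi(2^j\lambda)$ exists for every $\lambda>0$, and $\Psi(\lambda)=\Psi_*(\lambda)+O(\lambda^{-\gamma})$. Also by (\ref{scaling}), $\Psi_*(2\lambda)=\Psi_*(3\lambda)=\Psi_*(\lambda)$.

We claim that $\Psi_*$ is constant. Lemma \ref{sections} and (\ref{nik}) show that $v(E_\lambda(\T))=O(\lambda^d\ln\lambda)$ and that $|\Psi(\lambda')-\Psi(\lambda)|\le C\lambda^{-1}\ln\lambda$ when $|\lambda'-\lambda|\le1$. Let $\lambda_1,\lambda_2>0$ and $\lambda=2^j\lambda_1$. The numbers $2^a3^b$ with $a,b\in\mathbb Z$ are dense in $(0,\infty)$, so some $\lambda'=2^a3^b\lambda_2$ satisfies $|\lambda'-\lambda|\le1$. Then
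$$\Psi_*(\lambda_1)-\Psi_*(\lambda_2)=\Psi_*(\lambda)-\Psi_*(\lambda')=O(\lambda^{-\gamma}),$$
and the claim follows as $j\to\infty$.

The logarithm of the volume of the unit ball of $\R^N$ is $\frac N2\ln(2\pi e/N)+O(\ln N)$. This proves the assertion for $\T$, with $\kappa_d=e^{-\Psi_*}\sqrt{2\pi e/\Theta_d}$.

\emph{A general manifold.} By Proposition \ref{compare} and (\ref{nik}), it suffices to construct a common dissection of $M$ and $\T$ at scale $\rho=\lambda^{-1/3}$. At this scale $\delta=\rho^2$.

Cover $M$ by $O(\rho^{-d})$ open geodesic balls $B(p_j,\rho)$, and let $\Sigma$ be the union of their boundaries. For every $t>0$ the $t$-neighborhood of $\Sigma$ has volume at most $Ct/\rho$. The open sets $\Omega_j=B(p_j,\rho)\setminus\bigcup_{l<j}\overline{B(p_l,\rho)}$ are disjoint, cover $M\setminus\Sigma$, and have their boundaries in $\Sigma$. Identify $T_{p_j}M$ isometrically with $\R^d$ and use the chart
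$$x\mapsto\exp_{p_j}\big((1+C_0\rho^2)x\big),\qquad|x|\le\rho.$$
In this chart the metric is $I+O(\rho^2)$, its first derivatives are $O(\rho)$, and its higher derivatives are bounded. Thus d1 holds. We fix $C_0$ so large that the volume density is at least one.

In the preimage of each $\Omega_j$, select the maximal open dyadic cubes of side at least $1/\lambda$. These are the $Q_i$, and the $F_i$ are the restrictions of the charts. By the choice of $C_0$, we have $\sum|Q_i|\le1$. Dyadic cubes of total volume at most one can be translated to disjoint positions in $[0,1]^d$: place them in free dyadic cells in decreasing order of size. These translations are the maps $F_i'$.

It remains to check d2. Almost every point at distance more than $C/\lambda$ from $\Sigma$ lies in some $F_i(Q_i)$, so $\sum|Q_i|\geq1-C\delta$. By maximality, the image of a cube of side $\ell$ lies within $C\ell$ of $\Sigma$. So the cubes of side $\ell$ have total volume at most $C\ell/\rho$. For these cubes $|Q_i\setminus Q_i^s|\le(2ds/\ell)|Q_i|$. There are $O(\ln\lambda)$ possible sides, and hence $\sum|Q_i\setminus Q_i^s|\le C(s/\rho)\ln\lambda$. Since $\delta\le s/\rho$, this proves d2.
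\end{proof}

\subsection{Estimates of the asymptotic constant}\label{sec-constant}

The next theorem shows that $\kappa_d$ always exceeds two, and determines its growth with the dimension. The use of \v Sid\'ak's inequality to bound volumes from below follows Gluskin \cite{Gluskin}.

\begin{thm}\label{constant}
For every $d\geq1$ we have $\kappa_d\geq\sqrt{\pi e/2}$. Moreover,
$$\kappa_d^2=d\ln d+O(d\ln\ln d),\qquad d\to\infty.$$
\end{thm}

\begin{proof}
Let $E=E_\lambda(\T)$, $\Lambda=\{\xi\in2\pi\mathbb Z^d:|\xi|\le\lambda\}$, $N=|\Lambda|=\dim E$ and $X=X_E$. The field $X$ is stationary, with covariance $\mathcal K(x)=N^{-1}\sum_{\xi\in\Lambda}e^{i\xi\cdot x}$. Throughout, $\lambda\to\infty$ with $d$ fixed.

\emph{The bound for every $d$.} Write $f(z)=\sqrt N\langle f,u_z\rangle$ for $f\in E$, with unit vectors $u_z\in E$. On a fine enough cubic grid $Z$ we have $\sum_{z\in Z}(N/|Z|)\,u_z\otimes u_z=I$. For such a decomposition of the identity, Ball's inequality \cite{Ball} states that $\{f:|\langle f,u_z\rangle|\le1,\ z\in Z\}$ has volume at most $2^N$. Thus $\vol B_\infty(E)\le(2/\sqrt N)^N$, which gives $\kappa_d\geq\sqrt{2\pi e}/2$.

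\emph{The upper bound for large $d$.} Put $t=1/\ln d$ and $u^2=2d\ln(e\pi\sqrt d/t)$. For small $r$, a cubic grid gives an $r$-net of $\T$ with at most $(\sqrt d/r)^d$ points. Also $\Theta_d\geq(\pi\sqrt d)^{-d}$. Hence there are a $(t\sqrt d/\lambda)$-net $Z_0$ and a $(t/\lambda)$-net $Z_1$ with
$$|Z_0|\le2N(\pi\sqrt d/t)^d,\qquad|Z_1|\le2N(\pi d/t)^d.$$
Both $|Z_0|e^{-u^2/2}$ and $|Z_1|e^{-2u^2}$ are at most $2Ne^{-d}$.

For $z\in Z_1$, let $z^*$ be a nearest point of $Z_0$. Since $\Lambda$ is invariant under permutations and sign changes of the coordinates,
$$2(1-\mathcal K(x))\le N^{-1}\sum_{\xi\in\Lambda}(\xi\cdot x)^2\le\lambda^2|x|^2/d.$$
So $X(z)-X(z^*)$ has variance at most $t^2$. By v3, with probability at least $\exp(-8Ne^{-d})$ we have $|X|\le u$ on $Z_0$ and $|X(z)-X(z^*)|\le2tu$ for all $z\in Z_1$. On this event, Bernstein's inequality $\|\nabla X\|_\infty\le\lambda\|X\|_\infty$ gives
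$$\|X\|_\infty\le R:=\frac{(1+2t)u}{1-t}.$$
The body $RB_\infty(E)$ has the same volume as $rB_2(E)$, where $r=R/\kappa(E)$. Centered Euclidean balls have the largest Gaussian measure for their volume. If $r<1$, the Chernoff bound therefore gives
$$\exp(-8Ne^{-d})\le\PP(\|X\|_2\le r)\le\big(re^{(1-r^2)/2}\big)^N\le e^{-N(1-r)^2/2}.$$
In all cases $r\geq1-4e^{-d/2}$. It follows that $\kappa_d^2\le d\ln d+O(d\ln\ln d)$.

\emph{The lower bound for large $d$.} Now put $u^2=d\ln(d/(100e^2\ln d))$. Let $\zeta$ be a standard normal variable, let $\varphi$ be its density, and let $\chi(x)=\operatorname{sgn}(x)\mathbf 1_{\{|x|>u\}}/(2\varphi(u))$. From $\PP(\zeta>u)\le\varphi(u)/u$ we get $\E|\chi(\zeta)|\le1/u$ and $\E\chi(\zeta)^2\le e^{u^2/2}$.

Expand $\chi=\sum_n\chi_n\mathrm{He}_n/\sqrt{n!}$ in Hermite polynomials. Since $\int_u^\infty\mathrm{He}_n\varphi=\mathrm{He}_{n-1}(u)\varphi(u)$, we have $\chi_n=\mathrm{He}_{n-1}(u)/\sqrt{n!}$ for odd $n$, while $\chi_n=0$ for even $n$. In particular $\chi_1=1$. The formula $\mathrm{He}_n(u)=\E(u+i\zeta)^n$ gives $|\chi_n|\le(u+\sqrt n)^{n-1}\le(2d)^n$ for $1\le n\le d$.

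The field $Y=\chi(X)-X$ is stationary, with covariance $\sum_{n\geq3}\chi_n^2\mathcal K^n$. If $P$ is the orthogonal projection onto $E$, then
$$\E\|PY\|_2^2=\sum_{n\geq3}\chi_n^2\,p_n(\lambda),$$
where $p_n(\lambda)$ is the probability that a sum of $n$ independent uniform points of $\Lambda$ lies in $\Lambda$. As $\lambda\to\infty$, it tends to the corresponding probability $p_n$ for the unit ball $B$ of $\R^d$. For $f\in B_\infty(E)$ we have
$$\langle f,X\rangle=\langle f,\chi(X)\rangle-\langle f,PY\rangle\le\|\chi(X)\|_1+\|PY\|_2.$$
Urysohn's inequality \cite{Pisier} states that $\kappa(E)^{-1}\le\E\sup_{f\in B_\infty(E)}\langle f,X\rangle/\E\|X\|_2$. Since $\E\|X\|_2\to1$, dominated convergence gives
\begin{equation}\label{ury}
\kappa_d^{-1}\le u^{-1}+\Big(\sum_{n\geq3}\chi_n^2p_n\Big)^{1/2}.
\end{equation}
The sharp Young inequality \cite{Beckner} states that, for $n$-fold convolutions on $\R^d$,
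$$\|g^{*n}\|_\infty\le\Big(\frac1n\Big(\frac n{n-1}\Big)^{n-1}\Big)^{d/2}\|g\|_{n/(n-1)}^n.$$
Taking $g=\mathbf 1_B/|B|$, as in the density bounds of Bobkov and Chistyakov \cite{BC}, we obtain $p_n\le(e/n)^{d/2}$. Splitting the sum at $n=d/(100\ln d)$ gives
$$\sum_{n\geq3}\chi_n^2p_n\le d\,e^{d/25}(e/3)^{d/2}+e^{u^2/2}\Big(\frac{100e\ln d}d\Big)^{d/2}=d\,e^{d/25}(e/3)^{d/2}+e^{-d/2}.$$
This is exponentially small, because $\frac12\ln(3/e)>0.049>1/25$. So (\ref{ury}) yields $\kappa_d^2\geq u^2-o(1)=d\ln d-O(d\ln\ln d)$.
\end{proof}

\section{Asymptotics for kernels with rapidly decaying coefficients}\label{sec-kernels}

We return to $\M$. From now on, $\gamma$ is any fixed number with $0<\gamma<2/3$ if $d\geq2$, and $0<\gamma<1$ if $d=1$. After the metric is rescaled to volume one, $\V_m=E_\lambda(\M)$ with $\lambda$ of order $m$, and $\mathbb M^1=\mathbb T^1$. So Theorem \ref{volume} gives
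\begin{equation}\label{kappam}
\kappa(\V_m)=\kappa_d+O(m^{-\gamma}).
\end{equation}

We say that the kernel (\ref{kernel}) has \emph{rapidly decaying coefficients} if all $a_k$ are positive, $a_k/\tau_k$ is eventually non-increasing, and
$$\lim_{k\to\infty}a_{\lceil uk\rceil}/a_k=0\qquad\text{for every }u>1.$$
The last condition is equivalent to the same condition on $\eta_k$. The class contains every positive sequence with $\limsup a_{k+1}/a_k<1$. It also contains much slower sequences, such as $\exp(-k^r)$ and $\exp(-[\ln(k+1)]^{1+r})$ with $r>0$. For small $s>0$ put
$$m(s)=\max\{k:\eta_k>s\},\qquad\Phi(s)=\sum_{k=0}^\infty\tau_k\ln_+\frac{\eta_k}s=\sum_{k=0}^{m(s)}\tau_k\ln\frac{\eta_k}s,$$
where $\ln_+=\max(\ln,0)$.

The next theorem replaces the two estimates of \cite[Theorems 3.1 and 3.4]{GJ} by one asymptotic formula.

\begin{thm}\label{main}
Let $K$ be a kernel (\ref{kernel}) with rapidly decaying coefficients, and let $m=m(\epsilon/\kappa_d)$. Then
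$$\ln\Cov(\epsilon,I_K)=\sum_{k=0}^\infty\tau_k\ln_+\left(\frac{\kappa_d}{\epsilon}\sqrt{\frac{a_k}{\tau_k}}\right)+o(m^d),\qquad\epsilon\to0^+.$$
If $\limsup a_{k+1}/a_k<1$, then the remainder is $O(m^{d-\gamma})$.
\end{thm}

\begin{proof}
The sum in the statement is $\Phi(\epsilon/\kappa_d)$. Note that $m\to\infty$ and $\eta_{m+1}\le\epsilon/\kappa_d<\eta_m$.

\emph{Lower bound.} For $g\in C(\M)$, the set $Y=\{f\in\V_m:\|f-g\|_\infty\le\epsilon\}$ is convex and $\frac12(Y-Y)\subset\epsilon B_\infty(\V_m)$. By v1, $\vol Y\le\vol(\epsilon B_\infty(\V_m))$, whether or not $g$ lies in $\V_m$. Hence, by (\ref{kappam}),
$$\ln\Cov(\epsilon,I_K)\geq\ln\frac{\vol(B_K\cap\V_m)}{\vol(\epsilon B_\infty(\V_m))}=\sum_{k=0}^m\tau_k\ln\frac{\kappa(\V_m)\eta_k}\epsilon=\Phi(\epsilon/\kappa_d)+O(m^{d-\gamma}).$$

\emph{A general upper bound.} Let $0<t\le1/2$, and let $j\le m\le n$ be large integers with $\eta_j\geq\epsilon/t$. Then $\eta_k\geq\epsilon/t$ for all $k\le j$. Let $\mathcal E\subset\V_n$ be the ellipsoid with semi-axes $\max(\eta_k,\epsilon/t)$, and let $D=(1-t)\epsilon B_\infty(\V_n)$. We have $B_K\subset\mathcal E+\mathcal R_n$, so
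$$\Cov(\epsilon,I_K)\le\Cov((1-t)\epsilon,\mathcal E)\,\Cov(t\epsilon,\mathcal R_n).$$
Since $D\subset\epsilon B_2(\V_n)\subset t\mathcal E$, we have $\mathcal E-D\subset(1+t)\mathcal E$. Thus v2 gives
$$\ln\Cov((1-t)\epsilon,\mathcal E)\le\sum_{k=0}^n\tau_k\ln\frac{\kappa(\V_n)\max(\eta_k,\epsilon/t)}\epsilon+N_n\ln\frac{1+t}{1-t}+C\ln n.$$
For $j<k\le n$ we use $\ln(\kappa_d\max(\eta_k,\epsilon/t)/\epsilon)\le\ln_+(\kappa_d\eta_k/\epsilon)+\ln(\kappa_d/t)$. With (\ref{kappam}), we arrive at
\begin{equation}\label{upper}
\ln\Cov(\epsilon,I_K)-\Phi(\epsilon/\kappa_d)\le Cn^{d-\gamma}+(N_n-N_j)\ln\frac{\kappa_d}t+3tN_n+\ln\Cov(t\epsilon,\mathcal R_n).
\end{equation}

\emph{The case $\limsup a_{k+1}/a_k<1$.} Since $\tau_{k+1}/\tau_k\to1$, there is $\theta<1$ with $a_{k+1}\le\theta a_k$ and $\eta_{k+1}^2\le\theta\eta_k^2$ for large $k$. Take $t=1/m$, $\ell=\lceil C_1\ln m\rceil$, $j=m-\ell$ and $n=m+\ell$. If the constant $C_1$ is large enough, then
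$$\eta_j\geq\theta^{-\ell/2}\epsilon/\kappa_d\geq\epsilon/t,\qquad\sum_{k>n}a_k\le\frac{\theta^\ell\tau_{m+1}\eta_{m+1}^2}{1-\theta}\le(t\epsilon)^2.$$
By (\ref{tail}), the last term of (\ref{upper}) vanishes. The other terms are $O(m^{d-\gamma}+m^{d-1}(\ln m)^2)=O(m^{d-\gamma})$.

\emph{The general case.} Fix $t\in(0,1/2]$ and $u>1$, and take $j=\lfloor m/u\rfloor$ and $n=\lceil u(m+1)\rceil$. Rapid decay gives $\eta_j/\epsilon\to\infty$ and $\eta_n/\epsilon\to0$. For small $\epsilon$ it also gives $\eta_{2^ln}\le2^{-(d+2)l}\eta_n$ for all $l\geq0$.

Split $f\in\mathcal R_n$ into the blocks of degrees $2^ln<k\le2^{l+1}n$. The $l$-th block lies in $\eta_{2^ln}B_2(\V_{2^{l+1}n})$, and we cover this set by balls of radius $2^{-l-1}t\epsilon$. For all but finitely many $l$ the ball centered at zero suffices, because $\|\cdot\|_\infty\le\sqrt{N_k}\,\|\cdot\|_2$ on $\V_k$. Lemma \ref{sudakov} applies to every block, with $R\geq2^{(d+1)l}t\epsilon/(2\eta_n)\geq4$. It gives
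$$\ln\Cov(t\epsilon,\mathcal R_n)\le C\sum_{l\geq0}(2^ln)^d\,\frac{\eta_n}{2^{(d+1)l}t\epsilon}=o(m^d).$$
So the right side of (\ref{upper}), divided by $N_m$, has upper limit at most $(u^d-u^{-d})\ln(\kappa_d/t)+3tu^d$. Let $u\to1$ and then $t\to0$.
\end{proof}

The remainder is small enough to determine the entropy numbers. The quantity $s_n$ below is the one used by Gordon, K\"onig and Sch\"utt \cite{GKS} to estimate entropy numbers of diagonal operators up to a constant factor.

\begin{cor}\label{entropy}
If $K$ has rapidly decaying coefficients, then, as $n\to\infty$,
$$e_n(I_K)\approx\kappa_d\,s_n\approx\kappa_d\,e_n\big(\mathcal H_K\hookrightarrow L^2(\M)\big),\qquad s_n:=\sup_{m\geq0}\Big(2^{-n}\prod_{k=0}^m\eta_k^{\tau_k}\Big)^{1/N_m}.$$
\end{cor}

\begin{proof}
For small $s$ we have $\Phi(s)=\max_m\sum_{k\le m}\tau_k\ln(\eta_k/s)$. Hence, for large $n$, the number $s_n$ is the solution of $\Phi(s)=n\ln2$. Fix $t>1$ and put $N=N_{m(s_n)}$. Rapid decay implies $m(ts)\approx m(s)$ as $s\to0$, so
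$$\Phi(t^{\pm1}s_n)=n\ln2\mp(1+o(1))N\ln t.$$
By Theorem \ref{main}, $\Cov(\kappa_dts_n,I_K)<2^{n-1}<\Cov(\kappa_ds_n/t,I_K)$ for large $n$. As $t>1$ is arbitrary, $e_n(I_K)\approx\kappa_ds_n$.

The proof of Theorem \ref{main} also applies to coverings in $L^2$, with $B_2$ in place of $B_\infty$ and with $1$ in place of $\kappa(\V_m)$ and $\kappa_d$. The bounds for $\mathcal R_n$ remain valid because $\|\cdot\|_2\le\|\cdot\|_\infty$. This gives the second equivalence.
\end{proof}

For geometric coefficients the sum can be evaluated. The result refines the weak equivalence of \cite[Corollary 3.5]{GJ}. The constant $c$ is the one in (\ref{Nm}).

\begin{cor}\label{geometric}
Let $a_k=Ak^p\theta^k(1+O(1/k))$, with all $a_k>0$, where $A>0$, $p\in\R$ and $0<\theta<1$. Put
$$h=\frac12\ln\frac1\theta,\qquad q=\frac{p-d+1}2,\qquad b=\ln\kappa_d+\frac12\ln\frac A{dc}+\frac{h(\alpha+\beta+1)}2-\frac qd.$$
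Then, with $x=h^{-1}\ln(1/\epsilon)$,
\begin{equation}\label{three}
\ln\Cov(\epsilon,I_K)=\frac{ch}{d+1}\,x^{d+1}+cq\,x^d\ln x+cb\,x^d+O(x^{d-\gamma}),\qquad\epsilon\to0^+.
\end{equation}
Moreover, with $y=[(d+1)n\ln2/(ch)]^{1/(d+1)}$,
$$e_n(I_K)=e^b\,y^q\,e^{-hy}\,\big(1+O(y^{-\gamma})\big),\qquad n\to\infty.$$
\end{cor}

\begin{proof}
Put $\omega=(\alpha+\beta+1)/2$ and $b_0=\ln\kappa_d+\frac12\ln(A/(dc))$. Stirling's formula in (\ref{Nm}) gives
$$N_k=ck^d+cd(\omega+\tfrac12)k^{d-1}+O(k^{d-2}),\qquad\tau_k=dck^{d-1}(1+O(1/k)).$$
Hence $\ln(\kappa_d\eta_k/\epsilon)=h(x-k)+q\ln k+b_0+O(1/k)$ for $k\geq1$, and $m(\epsilon/\kappa_d)=x+O(\ln x)$. Replacing the range $k\le m(\epsilon/\kappa_d)$ by $k\le x$ in the sum for $\Phi(\epsilon/\kappa_d)$ changes it by $O(x^{d-1}(\ln x)^2)$. Up to errors $O(x^{d-1}\ln x)$, we have
$$\sum_{0\le k\le x}\tau_k(x-k)=\int_0^xN_{\lfloor t\rfloor}\,dt=\frac{cx^{d+1}}{d+1}+c\omega x^d,$$
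$$\sum_{1\le k\le x}\tau_k\big(q\ln k+b_0+O(1/k)\big)=cx^d\Big(q\ln x-\frac qd+b_0\Big).$$
Theorem \ref{main} now gives (\ref{three}). Taking roots in (\ref{three}), we get
$$\Big(\frac{d+1}{ch}\ln\Cov(\epsilon,I_K)\Big)^{1/(d+1)}=x+\frac{q\ln x+b}h+O(x^{-\gamma}).$$
So the covering number crosses $2^{n-1}$ at $hx=hy-q\ln y-b+O(y^{-\gamma})$, which is the second assertion.
\end{proof}

In particular, the limit asked for in \cite{GJ} exists for these kernels, and
\begin{equation}\label{limit}
\lim_{\epsilon\to0^+}\frac{\ln\Cov(\epsilon,I_K)}{[\ln(1/\epsilon)]^{d+1}}=\frac{\Gamma(\beta+1)}{\Gamma(\alpha+2)\Gamma(\alpha+\beta+2)}\,\frac{2^d}{(d+1)[\ln(1/\theta)]^d}.
\end{equation}
The ball $B_K$ grows with the coefficients. Therefore the right side of (\ref{three}), with $A=a_0>0$ and $p=0$, is an upper bound whenever $a_k\le\theta a_{k-1}$ for all $k\geq1$. It is a lower bound whenever $a_k\geq\theta a_{k-1}$ for all $k\geq1$. Thus (\ref{limit}) is the best possible constant in both \cite[Theorem 3.1]{GJ} and \cite[Theorem 3.4]{GJ}. It is smaller than the constant of the former by the factor $2(d+1)$.

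\subsection{Asymptotics for spherical kernels of the Gaussian type}\label{sec-gauss}

On the sphere $\mathbb S^d$ we have $c=2/d!$ and $\alpha+\beta+1=d-1$. The first example sharpens \cite[Proposition 3.6]{GJ} and removes its restriction $\theta<1/(d+3)$ for $d\geq2$.

\begin{ex}
Let $a_k=\theta^k\tau_k$ with $0<\theta<1$. Corollary \ref{geometric} applies with $A=dc$ and $q=0$. It gives
$$\ln\Cov(\epsilon,I_K)=\frac{2h}{(d+1)!}\,x^{d+1}+\frac{2\ln\kappa_d+(d-1)h}{d!}\,x^d+O(x^{d-\gamma})$$
and
$$e_n(I_K)\approx\kappa_d\,\theta^{-(d-1)/4}\exp\Big(-\big[\tfrac12(d+1)!\,h^d\,n\ln2\big]^{1/(d+1)}\Big).$$
\end{ex}

\begin{ex}
Let $K(x,y)=\exp(-2\varrho^{-2}(1-x\cdot y))$ on $\mathbb S^d$, with any $\varrho>0$. By \cite[Example 3.2]{GJ} and the series of the modified Bessel function,
$$\eta_k^2=e^{-2/\varrho^2}\varrho^{d-1}\Gamma\big(\tfrac{d+1}2\big)I_{k+(d-1)/2}(2/\varrho^2)=\frac{e^{-2/\varrho^2}\,\Gamma(\frac{d+1}2)}{\varrho^{2k}\,\Gamma(k+\frac{d+1}2)}\,(1+O(1/k)).$$
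Hence $a_{k+1}/a_k\to0$. Theorem \ref{main} holds with remainder $O(m^{d-\gamma})$, and Corollary \ref{entropy} gives the strong asymptotics of $e_n(I_K)$.

To read off the leading term, put $L=\ln(1/\epsilon)$. From $\ln\eta_k\approx-\frac12k\ln k$ we get $m\approx2L/\ln L$ and $\Phi(\epsilon/\kappa_d)\approx N_mL/(d+1)$. Therefore
$$\ln\Cov(\epsilon,I_K)\approx\frac{2^{d+1}}{(d+1)!}\,\frac{[\ln(1/\epsilon)]^{d+1}}{[\ln\ln(1/\epsilon)]^d}.$$
In particular, the upper limit estimated in \cite[Corollary 3.3]{GJ} for $\varrho^2>2$ is zero for every $\varrho$.
\end{ex}

Some questions remain open. We do not have a closed form for $\kappa_d$ in any dimension. For $d=1$, the number $\kappa_1^{-2}$ is a periodic analogue of the high signal-to-noise constant of Shannon's peak-limited channel, and the first bound of Theorem \ref{constant} corresponds to his bound $2/(\pi e)$ \cite{Shannon}. The exponent $2/3$ comes from balancing the metric distortion $\rho^2$ against the cost $1/(\rho\lambda)$ of the cuts, and we do not know whether it is optimal. Finally, our results do not cover the polynomially decaying coefficients of \cite[Section 4]{GJ}. There a positive proportion of the relevant semi-axes is comparable to $\epsilon$, and the error terms in (\ref{upper}) are no longer negligible.

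\bigskip
\noindent\textsc{Keywords}: entropy numbers; covering numbers; zonal kernel; volume ratio; band-limited function

\medskip
\noindent\textsc{MSC}: 47B06; 41A46; 46E22; 52A23; 58J50

\end{document}
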